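\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage[top=3cm,bottom=2cm,right=2cm,left=2cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\In}{In}
\newcommand{\CNS}{\mathcal{C}^{\mathrm{NS}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\unif}{\mathrm{unif}}

\title{\bfseries The Non-Signaling Assisted Capacity Region\\ of Every Discrete Memoryless Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

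\begin{document}
\maketitle

\begin{abstract}
We study coding over a discrete memoryless network whose nodes all share a non-signaling box. Fawzi and Fermé showed that such a box leaves the capacity region of a deterministic broadcast channel unchanged, and Yao and Jafar recently determined the assisted regions of broadcast and multiple-access channels.

We determine the vanishing-error assisted capacity region of every network with finite alphabets, for any family of independent messages, each with one source and any set of destinations. The formula involves mutual informations of a single channel use. The optimization, however, is over a continuous map that assigns an input distribution to every test channel and obeys a non-signaling condition of its own. A six-node example shows that this map cannot be replaced by one input distribution. When the noises at the different nodes are independent, we approximate the region to any accuracy by finite convex programs, so that it is computable. For deterministic networks, it equals the generalized cut-set bound.
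\end{abstract}

\section{Introduction}
In a discrete memoryless network, several nodes send and receive symbols over a common noisy channel, and what a node sends may depend on what it has heard. The model contains the broadcast, multiple-access, interference, relay and two-way channels, as well as network coding. Its capacity region is contained in the cut-set bound and in its refinements to nested families of cuts~\cite{KTA11,SA14,KK14}. There are strong obstacles to a general solution: network coding is undecidable~\cite{Li23}, and several network capacities are uncomputable; see~\cite{Gauss} and the references therein.

In quantum information, one asks how the capacity region changes when the nodes share entanglement or, more generally, a non-signaling box. Such a box does not change the capacity of a point-to-point channel~\cite{Matthews12}, but it helps on some interference and multiple-access channels~\cite{QS17,LALS20,FFmac}. The same resource has an algorithmic meaning, since the assisted coding problem is the natural linear relaxation of the unassisted one~\cite{BF18}. The assisted region therefore bounds what entanglement can achieve, and it also measures the strength of that relaxation.

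Fawzi and Fermé~\cite{FF} developed both viewpoints for broadcast channels. They proved that the capacity region is unchanged if the channel is deterministic or if only the decoders share the box, and they asked what happens in general. Yao and Jafar found large gains~\cite{YJ25}, and then determined the assisted region of broadcast channels with private messages~\cite{YJbc} and of multiple-access channels~\cite{YJmac}. For broadcast channels the answer is Sato's region~\cite{Sato78}: one fixes an input distribution, and minimizes each cut-set bound over the channels that have the same marginal at every receiver.

Relays create a difficulty that these channels do not have. Suppose that two relays serve different destinations. Changing the correlation between their noises affects the error probability of neither destination, so Sato's argument still applies. But the change also affects the joint distribution of what the relays send, and a code no longer has a single input distribution. What should replace Sato's formula in that case? Is there an exact answer for all networks, and can it be evaluated?

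\paragraph{Contributions}
Our main result, Theorem~\ref{theo:main}, gives the non-signaling assisted capacity region of every discrete memoryless network with finite alphabets and independent messages. A code is summarized by a \emph{response map} $\Phi$, which records the input distribution $\Phi(V)$ that the code produces when it is run on a test channel $V$ in place of the true one. The only conditions on $\Phi$ are continuity and a non-signaling property: a set of nodes that hears nothing from outside cannot react to a change of the channel outside. The capacity region is the closure of the set of rates for which some response map satisfies all the nested cut-set bounds, for all test channels, counting the destinations that the test leaves unaffected.

The map is needed. We give a network on which Sato's formula with one input distribution misses even rates that are achievable without assistance; see Proposition~\ref{prop:example}. If the noises at the nodes are independent, finitely many test channels suffice for any given accuracy, and the region is computable; see Theorem~\ref{theo:algo}. For all deterministic networks we obtain an explicit entropic formula, Corollary~\ref{cor:det}, which contains the capacity result of~\cite{FF}. The regions of~\cite{YJbc,YJmac} are the case of a constant map; see Corollary~\ref{cor:constant}. We do not prove computability for general correlated noises.

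The converse combines known ideas: the meta-converse~\cite{PPV10,Matthews12}, the same-marginals argument~\cite{Sato78,FF} and the nested cuts of Kamath and Kim~\cite{KK14}. Most of the work is in the achievability proof. It starts from the authentication idea of Yao and Jafar~\cite{YJbc,YJmac}, in which the box generates random channel inputs and reveals a message to a receiver that presents matching outputs. We add two tools.

The first is Theorem~\ref{theo:completion}: if a nonnegative function has total mass close to $1$ under every sequential way of querying it, then it is dominated by an exactly non-signaling box, up to a factor close to $1$ that does not depend on the alphabets. The proof extends the inclusion-exclusion variables of the linear program of~\cite{FF}. Related completions of sub-non-signaling strategies for one-round games appear in~\cite{Ito10,LW16,HK20}. For three or more players, they lose either a constant factor or a factor depending on the size of the game.

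The second tool lets the box estimate the channel it is run on and follow the response map without signaling, even if that channel changes adversarially over time. It builds on the prediction of averages at a random scale~\cite{Drucker13,QV19}, which we use at two nested levels as in the strong regularity lemma~\cite{AFKS00}.

\paragraph{Organization}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:region} states the main theorem and proves the converse. Section~\ref{sec:completion} proves the completion theorem, and Section~\ref{sec:ach} proves achievability. Section~\ref{sec:eval} contains the special cases, the example and the approximation algorithm.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Networks}
Node $i \in [N] := \{1,\ldots,N\}$ has a finite input alphabet $\cX_i$ and a finite output alphabet $\cY_i$, either of which may be a singleton. We write $\cX := \prod_i \cX_i$, $\cY := \prod_i \cY_i$ and $x_A := (x_i)_{i \in A}$. A \emph{channel} is a conditional distribution $V(y|x)$ on these alphabets. A network consists of a channel $W$ and a finite set of messages. Message $\ell$ has a source $\sigma_\ell \in [N]$ and a nonempty set of destinations $D_\ell \subseteq [N] \setminus \{\sigma_\ell\}$. For a rate vector $R$ and a set of messages $\Lambda$, we write $R(\Lambda) := \sum_{\ell \in \Lambda} R_\ell$. Logarithms are in base $2$.

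\subsection{Non-Signaling Assistance and Capacity Regions}
In a box with $T$ rounds, node $i$ enters an input $u_{i,t}$ and then obtains an output $a_{i,t}$, for $t = 1,\ldots,T$. All alphabets are finite. A \emph{state} $s \in \{0,\ldots,T\}^N$ counts the rounds completed by each node, and $u_{\leq s}$, $a_{\leq s}$ denote the variables with $t \leq s_i$. We use the usual non-signaling condition for sequential boxes; see for instance~\cite{GWCAN14}.

\begin{definition}[Non-signaling box]
A conditional distribution $Z(a|u)$ is non-signaling if, for every state $s$, the marginal distribution of $a_{\leq s}$ depends only on $u_{\leq s}$.
\end{definition}

A \emph{code} of length $n$ is a non-signaling box with $n+1$ rounds. In round $1$, node $i$ enters the messages whose source is $i$. In round $t \leq n$ it obtains its channel input $x_{i,t}$, and in round $t+1$ it enters its channel output $y_{i,t}$. Its last output $\hat m_i$ estimates the messages addressed to it. The messages $m_\ell \in [M_\ell]$ are independent and uniform. Running the code on a channel $V$ gives the distribution:
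\begin{equation}
\label{eq:law}
\mathbb{P}_V(m,x^n,y^n,\hat m) := \frac{1}{\prod_\ell M_\ell}\, Z(x^n,\hat m|m,y^n) \prod_{t=1}^n V(y_t|x_t) \ .
\end{equation}
This includes unassisted and entanglement-assisted codes. For broadcast channels, it is the model of~\cite{FF}.

\begin{definition}[Capacity region $\CNS(W)$]
A vector $R \geq 0$ is achievable if there are codes of length $n$ with $M_\ell = \lceil 2^{nR_\ell} \rceil$ such that, on the channel $W$, the probability that all estimates are correct tends to $1$. The region $\CNS(W)$ is the closure of the set of achievable vectors.
\end{definition}

\subsection{Closed Sets}
\begin{definition}[Closed set]
A set $A \subseteq [N]$ is $V$-closed if the marginal $V(y_A|x)$ depends only on $x_A$. We then denote that marginal by $V_A(y_A|x_A)$. We write $V \sim_A V'$ if $A$ is closed for both channels and $V_A = V'_A$.
\end{definition}

\begin{proposition}
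\label{prop:marginal}
If $A$ is $V$-closed, then under~\eqref{eq:law} the distribution of $(x_A^n,y_A^n,\hat m_A)$ given $m$ depends only on the code, on $V_A$, and on the messages whose source is in $A$.
\end{proposition}
\begin{proof}
Sum~\eqref{eq:law} over $\hat m_{A^c}$. The resulting marginal of $Z$ does not depend on $y_{A^c,n}$, so summing over $y_{A^c,n}$ replaces $V(y_n|x_n)$ by $V_A(y_{A,n}|x_{A,n})$. Now $x_{A^c,n}$ appears only in $Z$, and summing over it removes the dependence of $Z$ on $y_{A^c,n-1}$. Continuing in this way leaves the marginal of $Z$ on the nodes of $A$, multiplied by $\prod_t V_A(y_{A,t}|x_{A,t})$. The case $A = \emptyset$ shows that~\eqref{eq:law} is normalized.
\end{proof}

Closed sets are easy to describe in coordinates. For each node, fix real orthonormal bases $(\chi_{i,j})_j$ and $(\psi_{i,j})_j$ of the functions on $\cX_i$ and $\cY_i$ for the uniform measure, with $\chi_{i,0} = \psi_{i,0} = 1$. For a multi-index $\alpha$, let $\chi_\alpha(x) := \prod_i \chi_{i,\alpha_i}(x_i)$ and $\supp \alpha := \{i : \alpha_i \neq 0\}$, and define $\psi_\beta$ similarly. We identify a channel $V$ and a signed measure $P$ on $\cX$ with the vectors:
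\[ V[\alpha,\beta] := \frac{1}{|\cX|}\sum_{x,y} V(y|x)\chi_\alpha(x)\psi_\beta(y) \ , \qquad P[\alpha] := \sum_x P(x)\chi_\alpha(x) \ . \]
The marginal $P_A$ corresponds to the coordinates with $\supp\alpha \subseteq A$. The marginal $V(y_A|x)$ corresponds to the coordinates with $\supp\beta \subseteq A$, which we call the \emph{$A$-coordinates}. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_A$ for its restriction to the $A$-coordinates. For any vector $v$ indexed by the pairs $(\alpha,\beta)$, let:
\[ \In_v(A) := A \cup \bigcup \{ \supp\alpha : v[\alpha,\beta] \neq 0 \text{ for some } \beta \text{ with } \supp\beta \subseteq A \} \ . \]
Then $A$ is $V$-closed if and only if $\In_V(A) = A$. Let $A^0(k) := \{k\}$ and $A^{j+1}(k) := \In_W(A^j(k))$. For $j \geq N-1$, this sequence is equal to the smallest $W$-closed set containing $k$, which we denote by $A(k)$.

\subsection{Chains of Cuts}
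A \emph{chain} $\bS$ is a sequence $S_1 \subseteq \cdots \subseteq S_r$ of subsets of $[N]$. We set $S_0 := \emptyset$, $S_{r+1} := [N]$ and $\Omega_q := S_q \setminus S_{q-1}$. For $(X,Y)$ with distribution $P(x)V(y|x)$, define as in~\cite{KK14}:
\begin{equation}
\label{eq:chain}
\I_\bS(P,V) := \sum_{q=1}^r I(X_{\Omega_{q+1}};Y_{S_q}|X_{S_q}) = \sum_{q=1}^{r+1} H(Y_{\Omega_q}|X_{S_q},Y_{S_{q-1}}) - H(Y|X) \ .
\end{equation}
By the chain rule, both expressions are equal to $\sum_{q<q'} I(X_{\Omega_{q'}};Y_{\Omega_q}|X_{S_{q'-1}},Y_{S_{q-1}})$. The first shows that $\I_\bS$ is nonnegative and convex in $V$, and the second that it is concave in $P$. It is also uniformly continuous. For a set of nodes $\cK$, the messages that cross the chain towards $\cK$ are:
\[ \Lambda(\bS,\cK) := \{ \ell : \exists q \in [r],\ \sigma_\ell \notin S_q \text{ and } D_\ell \cap \cK \cap S_q \neq \emptyset \} \ . \]
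Repeating a set in a chain changes neither quantity, so only finitely many chains matter.

\section{The Capacity Region}
\label{sec:region}
\subsection{Response Maps}
\begin{definition}[Intact nodes]
A node $k$ is intact for a channel $V$ if $V \sim_{A(k)} W$, that is to say $\|V-W\|_{A(k)} = 0$. The set of intact nodes is denoted by $\cK(V)$.
\end{definition}

\begin{definition}[Response map]
A response map is a continuous map $\Phi$ from the set of all channels to the set of distributions on $\cX$ such that, for all $A$, $V$ and $V'$:
\[ V \sim_A V' \implies \Phi(V)_A = \Phi(V')_A \ . \]
\end{definition}

\begin{theorem}
\label{theo:main}
For every network with finite alphabets, $\CNS(W)$ is the closure of the set of vectors $R \geq 0$ for which there is a response map $\Phi$ such that:
\begin{equation}
\label{eq:main}
R\big(\Lambda(\bS,\cK(V))\big) \leq \I_\bS(\Phi(V),V) \quad \text{for every channel $V$ and every chain $\bS$.}
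\end{equation}
\end{theorem}

\subsection{Proof of the Converse}
Consider a code of length $n$ with $M_\ell \geq 2^{nR_\ell}$ and error probability $\varepsilon < 1/N$ on $W$. Let $\Phi(V)$ be the average over $t \in [n]$ of the distribution of $x_t$ under $\mathbb{P}_V$. It is a polynomial in $V$, and it is a response map by Proposition~\ref{prop:marginal}.

Fix $V$ and $\bS$, and let $P := \Phi(V)$ and $\Lambda := \Lambda(\bS,\cK(V))$. Let $\mathcal{E}$ be the event that all intact nodes decode correctly. By Proposition~\ref{prop:marginal}, an intact node has the same error probability on $V$ as on $W$, so $\mathbb{P}_V(\mathcal{E}) \geq 1-N\varepsilon$.

We compare $V$ with the channel:
\[ V^*(y|x) := \prod_{q=1}^{r+1} V^*_q(y_{\Omega_q}|x_{S_q},y_{S_{q-1}}) \ , \]
whose factors are the conditional distributions induced by $P(x)V(y|x)$, chosen arbitrarily where they are undefined. Every $S_q$ is $V^*$-closed. By Proposition~\ref{prop:marginal}, under $\mathbb{P}_{V^*}$ the distribution of $\hat m_{S_q}$ given $m$ depends only on the messages with source in $S_q$. By sampling $\hat m_{\Omega_1},\hat m_{\Omega_2},\ldots$ in turn, we can therefore write each $\hat m_{S_q}$ as a function of those messages and of a random variable $\omega$ independent of $m$.

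Fix $\omega$ and the messages outside $\Lambda$. We claim that at most one value of $(m_\ell)_{\ell \in \Lambda}$ leads to $\mathcal{E}$. For $\ell \in \Lambda$, let $q_\ell$ be an index $q$ as in the definition of $\Lambda$. Suppose that $m \neq m'$ both lead to $\mathcal{E}$, and take $\ell$ with $m_\ell \neq m'_\ell$ and $q_\ell$ minimal. No message on which $m$ and $m'$ differ has its source in $S_{q_\ell}$, so $\hat m_{S_{q_\ell}}$ is the same in both cases. It contains a correct estimate of message $\ell$ in both cases, which is a contradiction. Thus $\mathbb{P}_{V^*}(\mathcal{E}) \leq 2^{-nR(\Lambda)}$.

The box cancels in the ratio $\mathbb{P}_V/\mathbb{P}_{V^*}$. By~\eqref{eq:chain} and the data processing inequality:
\[ n\,\I_\bS(P,V) = n\sum_{x,y}P(x)V(y|x)\log\frac{V(y|x)}{V^*(y|x)} = D(\mathbb{P}_V\|\mathbb{P}_{V^*}) \geq (1-N\varepsilon)\,nR(\Lambda) - 1 \ . \]
Hence the vector with entries $\max(0,(1-N\varepsilon)R_\ell - 1/n)$ satisfies~\eqref{eq:main}. Letting $n \to \infty$ and $\varepsilon \to 0$ proves the converse. \qed

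\section{Completion into a Non-Signaling Box}
\label{sec:completion}
The non-signaling equalities are hard to satisfy by hand when there are many nodes and rounds. We show that an approximate operational condition is enough.

\begin{definition}[Wiring]
A wiring consists of a total order on the pairs $(i,t) \in [N] \times [T]$, in which the rounds of each node appear in increasing order, and of a rule giving each input as a function of the earlier outputs. Let $u(a)$ be the inputs that it assigns to the outputs $a$. The \emph{mass} of a function $G(a|u)$ under the wiring is $\sum_a G(a|u(a))$.
\end{definition}

\begin{theorem}
\label{theo:completion}
There is a constant $C$, depending only on $N$ and $T$, with the following property. If $0 \leq \delta < 1$ and $G \geq 0$ has mass in $[1-\delta,1+\delta]$ under every wiring, then there is a non-signaling box $Z$ such that $Z(a|u) \geq G(a|u)/(1+C\delta)$ for all $a,u$.
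\end{theorem}

\begin{proof}
A history at state $s$ is a pair $h = (u_{\leq s},a_{\leq s})$. Node $i$ is active at $s$ if $s_i < T$. For a set $B$ of active nodes, $s+B$ is the state reached when each of them completes one more round. Fix a default value for every input. Let $G_s(h)$ be the sum of $G$ over the outputs beyond $s$, with default inputs beyond $s$. For an active node $i$, with next input $u$ and next output $a$, and for a function $F$ of the histories at $s+\{i\}$, define:
\[ E_{s,i}(h) := \max_u \Big| \sum_a G_{s+\{i\}}(h,u,a) - G_s(h) \Big| \ , \qquad (\mathcal{M}_iF)(h) := \max_u \sum_a F(h,u,a) \ . \]
With $c := 2^{N+1}$, define correction terms by backward induction:
\[ H_s := c\sum_{i \text{ active at } s} \left( E_{s,i} + \mathcal{M}_i H_{s+\{i\}} \right) \ , \qquad F_s := G_s + H_s \ . \]
At the final state, $H_s = 0$ and $F_s = G$. The proof has three parts.

\begin{enumerate}
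\item \emph{The correction is small.} Consider the beginning of a wiring, up to a state $s$, and the histories $h$ compatible with it. Let $g(h,u) := \sum_a G_{s+\{i\}}(h,u,a)$. Since $g(h,u) = G_s(h)$ for the default input, we have $E_{s,i}(h) \leq \max_u g(h,u) - \min_u g(h,u)$. Both $\sum_h \max_u g(h,u)$ and $\sum_h \min_u g(h,u)$ are masses of wirings, which continue with node $i$ and then use default inputs. Thus $\sum_h E_{s,i}(h) \leq 2\delta$.

The operators $\mathcal{M}_i$ are monotone and sublinear. Unfolding the recursion bounds $H_0$ by a linear combination of terms $\mathcal{M}_{i_1}\cdots\mathcal{M}_{i_p}E_{s,i}$, whose number and coefficients depend only on $N$ and $T$. Each term equals $\sum_h E_{s,i}(h)$ for the wiring that chooses the maximizing inputs. Therefore $0 < F_0 \leq 1+C\delta$.

\item \emph{The alternating sums are nonnegative.} Fix all the inputs and a history $h$ at $s$. For a set $B$ of active nodes, let $g_B$ and $\eta_B$ be the sums of $G_{s+B}$ and $H_{s+B}$ over the new outputs, and let:
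\[ Z_s(h) := \frac{1}{F_0}\sum_B (-1)^{|B|}(g_B+\eta_B) \ . \]
At the final state, $Z_s = G/F_0 \geq 0$. Otherwise, pick an active node $i$. The recursion gives $\eta_B \leq c^{-|B|}\eta_\emptyset$, and for $i \notin B$ it gives $|g_B - g_{B \cup \{i\}}| \leq \eta_B/c \leq \eta_\emptyset/c$. Hence:
\[ F_0Z_s(h) \geq \eta_\emptyset - \sum_{B \neq \emptyset}\eta_B - \sum_{B \not\ni i}|g_B - g_{B\cup\{i\}}| \geq \left(1-\frac{2 \cdot 2^N}{c}\right)\eta_\emptyset = 0 \ . \]

\item \emph{They define a non-signaling box.} Add an output symbol $\perp$. Give probability $Z_s(h)$ to the outcome in which each node $i$ obtains the outputs of $h$ in its first $s_i$ rounds and $\perp$ afterwards. Sum these numbers over all $s' \geq s$ and all extensions of $h$. The term involving $F_{s''}$ receives the coefficient $\sum_{B \subseteq \{i : s''_i > s_i\}}(-1)^{|B|}$, which vanishes unless $s'' = s$. So the probability that the outputs up to $s$ are those of $h$ is $F_s(h)/F_0$.

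For $s = 0$, this shows that the box is normalized. For general $s$, this probability depends only on $u_{\leq s}$. The probability of a value of $a_{\leq s}$ containing some $\perp$ follows by inclusion-exclusion from such probabilities at states $s' \leq s$, so it also depends only on $u_{\leq s}$.
\end{enumerate}
Finally, each node replaces $\perp$ by a fixed output. The resulting box is non-signaling and is at least $G/F_0$.
\end{proof}

\section{Achievability}
\label{sec:ach}
Fix $R$ and $\Phi$ satisfying~\eqref{eq:main}. Our box will estimate the channel block by block, and choose its input distribution according to $\Phi$. Sections~\ref{sec:local} and~\ref{sec:time} define the rule that turns estimates into input distributions. Sections~\ref{sec:code} and~\ref{sec:mass} define the code and check the hypothesis of Theorem~\ref{theo:completion}.

\subsection{Evaluating the Response Map Locally}
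\label{sec:local}
Let $v^0,\ldots,v^{N-1}$ be vectors indexed by the pairs $(\alpha,\beta)$. They will be estimates of the channel over consecutive periods, $v^0$ being the most recent. We define a signed measure $\varphi = \varphi(v^0,\ldots,v^{N-1})$ one coordinate at a time, starting with $\varphi[0] := 1$.

For $\alpha \neq 0$, let $A_0 := \supp\alpha$ and $A_{p+1} := \In_{v^p}(A_p)$, and stop at the first $p$ such that $A_{p+1} = A_p$. Note that $p \leq N-1$. Among the channels for which $A_p$ is closed, choose $V'$ minimizing $\|V'-v^p\|_{A_p}$, by a rule that uses only $A_p$ and the $A_p$-coordinates of $v^p$. Set $\varphi[\alpha] := \Phi(V')[\alpha]$.

Thus the outputs of a node outside $\supp\alpha$ are consulted for some period only if its influence was detected in a later period. The vector $\varphi$ is always bounded, but it need not be a nonnegative measure.

\begin{proposition}
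\label{prop:local}
For every $\eta > 0$ there is $\delta_0 > 0$ such that, if $V$ is a channel and $\|v^p - V\| \leq \delta_0$ for all $p$, then $\|\varphi - \Phi(V)\| \leq \eta$.
\end{proposition}
\begin{proof}
Fix $\alpha \neq 0$, and let $A := A_p$ be the final set. Let $V^\circ$ be the channel that replaces $x_{A^c}$ by uniform symbols and then applies $V$. The set $A$ is $V^\circ$-closed, and $V^\circ$ is obtained from $V$ by setting to zero the coordinates $(\alpha',\beta)$ with $\supp\alpha' \not\subseteq A$. As $\In_{v^p}(A) = A$, the corresponding $A$-coordinates of $v^p$ are zero too. So $\|V^\circ - v^p\|_A \leq \delta_0$, and hence $\|V'-V\|_A \leq 2\delta_0$.

For each $x$, draw $y$ from $V(\cdot|x)$ and modify $y_A$ through a maximal coupling so that it follows $V'(y_A|x)$. This gives a channel $V''$ with $V'' \sim_A V'$ and $\|V''-V\| = O(\delta_0)$. Since $\supp\alpha \subseteq A$, we get $\varphi[\alpha] = \Phi(V'')[\alpha]$, and we conclude by uniform continuity of $\Phi$.
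\end{proof}

\subsection{Following a Channel That Changes over Time}
\label{sec:time}
Let $J \geq N$ be an integer, and let $b := J^{J^2+1}$ be the number of blocks. For $0 \leq h \leq J^2+1$, split $[b]$ into consecutive \emph{windows of level $h$}, of length $J^h$. They form a $J$-ary tree, and $\Gamma^+$ denotes the parent of a window $\Gamma$. Given vectors $v_1,\ldots,v_b$, let $v_\Gamma$ be their average over $\Gamma$. Define:
\[ \varphi(\Gamma) := \varphi(v_\Gamma,v_{\Gamma-1},\ldots,v_{\Gamma-(N-1)}) \ , \]
where $\Gamma-p$ is the $p$-th window before $\Gamma$ at the same level. If one of these windows does not exist, $\varphi(\Gamma)$ is the uniform distribution $\unif$.

For $t \in [b]$ and $j \in [J]$, let $\Gamma_j(t)$ be the window of level $jJ$ containing $t$. Choose $h$ uniformly in $\{(j-1)J,\ldots,jJ-1\}$, then a uniform window $\Gamma$ of level $h$ inside $\Gamma_j(t)-1$, and set $\varphi_t^j := \mathbb{E}[\varphi(\Gamma)]$. If $\Gamma_j(t)-1$ does not exist, set $\varphi_t^j := \unif$. Finally, for a parameter $\rho \in (0,1)$, let:
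\begin{equation}
\label{eq:Pt}
P_t := \frac{1-\rho}{J}\sum_{j=1}^J \varphi_t^j + \rho\,\unif \ , \qquad \bar P_t := (1-\rho)P_t + \rho\,\unif \ .
\end{equation}
These depend only on $v_1,\ldots,v_{t-1}$. The average over $h$ will make $P_t$ positive at every time, and the average over $j$ will make it a good response on average.

\begin{proposition}
\label{prop:scales}
Let $\eta > 0$. For all large enough $J$ and small enough $\delta$, the following holds whenever $V_1,\ldots,V_b$ are channels with $\|v_t-V_t\| \leq \delta$. There are distributions $\pi_t^j$, constant in $t$ on each window of level $jJ$, such that:
\[ \max_{t,j}\|\varphi_t^j - \pi_t^j\| \leq \eta \qquad\text{and}\qquad \frac{1}{bJ}\sum_{t,j}\|\pi_t^j - \Phi(V_{\Gamma_j(t)})\| \leq \eta \ , \]
where $V_\Gamma$ denotes the average of the $V_t$ over $\Gamma$.
\end{proposition}
\begin{proof}
Define $\pi_t^j$ like $\varphi_t^j$, with $\Phi(V_\Gamma)$ in place of $\varphi(\Gamma)$. For a uniform window $\Gamma$ of level $h$ inside a fixed window of higher level, let:
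\[ \Delta_h := \mathbb{E}\|V_\Gamma - V_{\Gamma^+}\|^2 = \mathbb{E}\|V_\Gamma\|^2 - \mathbb{E}\|V_{\Gamma^+}\|^2 \ . \]
These terms telescope, so $\sum_h \Delta_h = O(1)$, with a constant depending only on the alphabets.

For the first bound, apply this inside $\Gamma_j(t)-1$. Since $h$ is uniform among $J$ values, the random window $\Gamma$ satisfies $\mathbb{E}\|V_\Gamma - V_{\Gamma^+}\|^2 = O(1/J)$. With probability at least $1-N/J$, the windows $\Gamma-p$ with $p < N$ all have the parent $\Gamma^+$. Let $\delta_0$ be given by Proposition~\ref{prop:local} for $\eta/2$. Each shift $\Gamma \mapsto \Gamma-p$ is injective, so by Markov's inequality, except with probability $N/J + O(N/(J\delta_0^2))$, all the $V_{\Gamma-p}$ are within $\delta_0/3$ of $V_{\Gamma^+}$. If $\delta \leq \delta_0/3$, all the $v_{\Gamma-p}$ are then within $\delta_0$ of $V_\Gamma$, so $\|\varphi(\Gamma)-\Phi(V_\Gamma)\| \leq \eta/2$. As $\varphi$ is bounded, the first bound follows for large $J$.

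For the second bound, take the $\Delta_h$ inside $[b]$, choose $t$ and $j$ uniformly, and then $\Gamma$ as above. With probability $1-1/J$, the windows $\Gamma_j(t)$ and $\Gamma_j(t)-1$ have the same parent $\Gamma^*$. By orthogonality of the increments between levels, the expectations of $\|V_\Gamma - V_{\Gamma^*}\|^2$ and $\|V_{\Gamma_j(t)} - V_{\Gamma^*}\|^2$, restricted to this event, are both at most:
\[ \frac{1}{J}\sum_{j=1}^J\ \sum_{h=(j-1)J}^{jJ}\Delta_h = O(1/J) \ . \]
As $\Phi$ is bounded and uniformly continuous, $\mathbb{E}\|\Phi(V_\Gamma)-\Phi(V_{\Gamma_j(t)})\|$ tends to $0$ when $J \to \infty$, uniformly in the sequence $(V_t)$. The second bound follows by convexity of the norm.
\end{proof}

\begin{proposition}
\label{prop:tracking}
For every $\zeta > 0$, there are $\rho$, $J$ and $\delta > 0$ such that the following holds whenever $V_1,\ldots,V_b$ are channels with $\|v_t-V_t\| \leq \delta$.
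\begin{enumerate}
\item Every $P_t$ is a probability distribution with full support.
\item Let $E \subseteq [b]$ with $|E| \leq N^2+N$. Let $(\bS_t)_{t \notin E}$ be chains such that $\bS_t = \bS_{t+1}$ whenever $t,t+1 \notin E$. Let $\cK$ and $\Lambda$ be such that, for all $t \notin E$, we have $\Lambda \subseteq \Lambda(\bS_t,\cK)$ and $\|V_t-W\|_{A(k)} \leq \delta$ for every $k \in \cK$. Then:
\[ \sum_{t \notin E}\I_{\bS_t}(\bar P_t,V_t) \geq b\,(R(\Lambda)-\zeta) \ . \]
\end{enumerate}
\end{proposition}
\begin{proof}
We choose $\rho$, $\eta$, $J$ and $\delta$ in this order, and apply Proposition~\ref{prop:scales}. The signed measure $\frac1J\sum_j\varphi_t^j$ has total mass $1$ and is within $\eta$ of the distribution $\pi_t := \frac1J\sum_j\pi_t^j$. The first claim follows if $\eta$ is small compared with $\rho$.

For the second claim, note that $\|\bar P_t-\pi_t\| = O(\rho+\eta)$. So for small $\rho$ and $\eta$, replacing $\bar P_t$ by $\pi_t$ changes the sum by at most $b\zeta/4$. Let $\mathcal{G}_j$ be the set of windows of level $jJ$ that avoid $E$. On such a window $\Gamma$, both $\bS_t$ and $\pi_t^j$ are constant, say $\bS_\Gamma$ and $\pi_\Gamma^j$. By concavity in $P$, nonnegativity, and convexity in $V$:
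\[ \sum_{t \notin E}\I_{\bS_t}(\pi_t,V_t) \geq \frac1J\sum_j\sum_{\Gamma \in \mathcal{G}_j}|\Gamma|\,\I_{\bS_\Gamma}(\pi_\Gamma^j,V_\Gamma) \geq \frac1J\sum_j\sum_{\Gamma \in \mathcal{G}_j}|\Gamma|\,\I_{\bS_\Gamma}(\Phi(V_\Gamma),V_\Gamma) - \frac{b\zeta}{4} \ . \]
The last step holds for small $\eta$, by the second bound of Proposition~\ref{prop:scales} and Markov's inequality.

For $\Gamma \in \mathcal{G}_j$ and $k \in \cK$, we have $\|V_\Gamma-W\|_{A(k)} \leq \delta$. By compactness, the distance from such a channel to the set $\{V : \cK \subseteq \cK(V)\}$ tends to $0$ with $\delta$, uniformly. So~\eqref{eq:main} and uniform continuity give $\I_{\bS_\Gamma}(\Phi(V_\Gamma),V_\Gamma) \geq R(\Lambda)-\zeta/4$ for small $\delta$. Finally, there are at least $J$ windows of level $jJ$, so those of $\mathcal{G}_j$ cover a fraction at least $1-(N^2+N)/J$ of $[b]$. For large $J$, this costs at most another $b\zeta/4$.
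\end{proof}

\subsection{The Code}
\label{sec:code}
Discard the messages of rate $0$; we may assume that some message remains. Then $\sigma_\ell \in A(k)$ for every $k \in D_\ell$, since otherwise~\eqref{eq:main} with $V = W$ and the single cut $A(k)$ would give $R_\ell = 0$. Fix $\gamma \in (0,1/2)$, and take $\rho$, $J$, $\delta$ from Proposition~\ref{prop:tracking} with $\zeta := \gamma\min_\ell R_\ell$. We use $b$ blocks of $n$ channel uses each, where $b$ is fixed and $n \to \infty$, and message sets with:
\[ \log M_\ell \leq (1-2\gamma)\,nbR_\ell + O(1) \ . \]

From now on, $x_t \in \cX^n$ and $y_t \in \cY^n$ denote whole blocks. The box has $b+1$ rounds, organized as in a code but with blocks in place of symbols. The last output of a node is either a list of estimates or a failure symbol $*$.

Each position $(t,e) \in [b] \times [n]$ is independently a \emph{probe} with probability $\rho$. The set $f$ of probes is internal to the box and is never output. Given $f$, $x$ and $y$, define:
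\begin{equation}
\label{eq:estimate}
v_t[\alpha,\beta] := \frac{1}{\rho n}\sum_{e : (t,e) \in f}\chi_\alpha(x_t(e))\,\psi_\beta(y_t(e)) \ ,
\end{equation}
except that values of modulus at most $n^{-1/3}$ are replaced by $0$. This coordinate involves only the channel inputs of $\supp\alpha$ and the channel outputs of $\supp\beta$. The vectors $v_t$ determine $P_t$ and $\bar P_t$ by~\eqref{eq:Pt}. We call $(f,x,y)$ \emph{valid} if, for every $t$:
\begin{enumerate}
\item[(V1)] every letter of $\cX$ occurs in $x_t$, and the empirical channel $V_t$ of $(x_t,y_t)$ satisfies $\|v_t-V_t\| \leq n^{-1/4}$;
\item[(V2)] the type of $x_t$ is within $n^{-1/4}$ of $\bar P_t$.
\end{enumerate}
For large $n$, (V1) implies that every $P_t$ is a distribution with full support. Node $k$ \emph{accepts} if:
\begin{equation}
\label{eq:accept}
\|v_t-W\|_{A^{b-t}(k)} \leq n^{-1/4} \quad \text{for every } t \in [b] \ .
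\end{equation}

We now give a \emph{weight} to $f$ together with all the inputs and outputs of the box. It is zero unless $(f,x,y)$ is valid, every accepting node outputs the correct values of its messages, and every other node outputs $*$. In that case, it is:
\begin{equation}
\label{eq:weight}
\mathbb{P}(f)\prod_{(t,e) \in f}\frac{1}{|\cX|}\prod_{(t,e) \notin f}P_t(x_t(e)) \ .
\end{equation}
Let $G$ be the sum of the weights over $f$. This function is neither normalized nor non-signaling.

\subsection{The Mass Under a Wiring}
\label{sec:mass}
\begin{proposition}
\label{prop:mass}
When $n \to \infty$, the mass of $G$ tends to $1$, uniformly over all wirings.
\end{proposition}

\begin{proof}
Fix a wiring. A \emph{run} is a choice of $f$ and of all the outputs of the box, the inputs being given by the wiring. The mass of $G$ is the total weight of the runs. All the constants below are independent of the wiring.

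Call $(\alpha,\beta,t)$ \emph{backward} if round $t$ of some node of $\supp\alpha$ comes after round $t+1$ of every node of $\supp\beta$. A run is \emph{orderly} if $v_t[\alpha,\beta] = 0$ for all backward triples. For a set of nodes $\cK$, let $\Lambda_\cK$ be the set of messages $\ell$ such that the last round of some node of $\cK \cap D_\ell$ comes before the first round of $\sigma_\ell$. The proof has three parts.

\begin{enumerate}
\item \emph{Frozen experiments.} Such an experiment is specified by distributions $P'_1,\ldots,P'_b$, a set of nodes $\cK$, and values for the messages of $\Lambda_\cK$. We draw $f$, and then draw the letters $x_t(e)$ independently, uniformly on probes and from $P'_t$ elsewhere. They are revealed in the order of the wiring. Nodes outside $\cK$ output $*$. Nodes of $\cK$ output the specified values for the messages in $\Lambda_\cK$, and the values already entered by the sources for their other messages.

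A run of positive weight determines such parameters: its distributions $P_t$, its set $\cK$ of accepting nodes and its messages in $\Lambda_\cK$. Its weight is equal to its probability in the corresponding frozen experiment. Moreover, $v_t$ is a function of the joint type of the probe indicators, $x_t$ and $y_t$. So $(P_t)_t$ takes only $n^{O(1)}$ values.

Let $\bar P'_t := (1-\rho)P'_t+\rho\,\unif$. We claim that in every frozen experiment, except with probability $e^{-\Omega(n^{1/3})}$:
\begin{equation}
\label{eq:good}
\text{the run is orderly, (V1) holds, and the type of each $x_t$ is within $n^{-1/3}$ of $\bar P'_t$.}
\end{equation}
The last property is Hoeffding's inequality. For a backward triple, let $i$ be the last node of $\supp\alpha$ to perform round $t$. Condition on $f$ and on everything before that round. The sum in~\eqref{eq:estimate} then has independent, bounded and centered terms, because the probe letters of node $i$ are fresh and uniform. So Hoeffding's inequality gives orderliness.

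For (V1), condition on all of $x$. This fixes $y$, since the wiring does not see $f$. The probe indicators remain independent, and a position of block $t$ carrying the letter $z$ is a probe with probability $\rho/(|\cX|\bar P'_t(z))$. If $\tau$ is the type of $x_t$, the conditional mean of the right-hand side of~\eqref{eq:estimate} is:
\[ \frac{1}{|\cX|}\sum_{z,y}\frac{\tau(z)}{\bar P'_t(z)}\,V_t(y|z)\chi_\alpha(z)\psi_\beta(y) \ . \]
As $\bar P'_t \geq \rho/|\cX|$, this is $V_t[\alpha,\beta]+O(n^{-1/3})$ when $\tau$ is within $n^{-1/3}$ of $\bar P'_t$. A last application of Hoeffding's inequality proves~\eqref{eq:good}.

By a union bound over the parameters, the runs that are not orderly and have $\Lambda_\cK = \emptyset$ have total weight at most $n^{O(1)}e^{-\Omega(n^{1/3})} = o(1)$.

\item \emph{Runs in which a message is output before it is entered.} Fix an accepting set $\cK$ with $\Lambda := \Lambda_\cK \neq \emptyset$. List its nodes as $k_1,\ldots,k_r$ in the order of their last rounds, and let $s^q$ be the state just after the last round of $k_q$. Let $E$ consist of the last $N$ blocks and of the numbers $s^q_i$ that belong to $[b]$. For $t \notin E$, let $\bS_t$ be the chain with:
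\[ S_q := \{i : s^q_i > t\} \ . \]
At state $s^q$, the nodes of $S_q$ have obtained their part of $x_t$ and entered their part of $y_t$, whereas the other nodes have not yet obtained their part of $x_t$. We have $k_q \in S_q$, so $\Lambda \subseteq \Lambda(\bS_t,\cK)$.

Consider a run of positive weight with accepting set $\cK$, and let $Q_t$ be the joint type of $(x_t,y_t)$. By (V1) and~\eqref{eq:accept}, Proposition~\ref{prop:tracking} applies for large $n$. Together with (V2), it gives:
\begin{equation}
\label{eq:types}
\sum_{t \notin E}\I_{\bS_t}(Q_t) \geq b\,(R(\Lambda)-\zeta-o(1)) \geq b\,(1-\gamma-o(1))R(\Lambda) \ ,
\end{equation}
where $\I_\bS(Q)$ denotes~\eqref{eq:chain} for the joint distribution $Q$.

We now bound the probability of given types $(Q_t)_t$ in a frozen experiment. Take $t \notin E$ and $i \in \Omega_{q+1}$ with $q \geq 1$. The set $B$ of nodes that perform round $t$ before $i$ consists of $S_q$ and of the earlier nodes of $\Omega_{q+1}$. Given the earlier outputs, $y_{S_q,t}$ is fixed, and $x_{i,t}$ is drawn letter by letter from $\bar P'_t(x_i|x_B)$. By the standard bounds on types~\cite{CK11}, at most $2^{nH(X_i|X_B,Y_{S_q})}$ values of $x_{i,t}$ are compatible with $Q_t$, and each has probability at most $2^{-nH(X_i|X_B)}$, the entropies being computed under $Q_t$. So this round is compatible with $Q_t$ with conditional probability at most $2^{-nI(X_i;Y_{S_q}|X_B)}$. Multiplying over all these rounds and using the chain rule, the probability of the types is at most:
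\[ 2^{-n\sum_{t \notin E}\I_{\bS_t}(Q_t)} \ . \]

We sum over the values of the messages in $\Lambda$, over $(P_t)_t$, and over the types satisfying~\eqref{eq:types}. The runs with accepting set $\cK$ have total weight at most:
\[ n^{O(1)}\,2^{(1-2\gamma)nbR(\Lambda)}\,2^{-(1-\gamma-o(1))nbR(\Lambda)} = o(1) \ . \]
With the first part, this shows that the runs that are not orderly have total weight $o(1)$.

\item \emph{Orderly runs.} We compare their weights with the probabilities of a process that follows the order of the wiring. Suppose that, at some moment, all the nodes of a set $A$ have entered their part of $y_t$. The \emph{visible value} of an $A$-coordinate $(\alpha,\beta)$ of $v_t$ is its true value if all the nodes of $\supp\alpha$ have already obtained their part of $x_t$, and $0$ otherwise. Visible values have three properties.
\begin{enumerate}
\item They can be computed from $f$ and the past.
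\item In an orderly run they are the true values, since a triple with a missing input is backward.
\item If $\tilde v$ denotes the visible values, every node of $\In_{\tilde v}(A)$ has completed round $t$. It has therefore entered its messages and its part of $y_1,\ldots,y_{t-1}$.
\end{enumerate}

The \emph{causal experiment} draws $f$ and then follows the wiring. Consider round $t \leq b$ of node $i$, and let $B$ be the set of nodes that performed round $t$ earlier. All the nodes of $B \cup \{i\}$ have entered their part of $y_1,\ldots,y_{t-1}$. For $\supp\alpha \subseteq B \cup \{i\}$, we compute $P_t[\alpha]$ using visible values. This is possible: in the computation of $\varphi(\Gamma)[\alpha]$, property (c) shows by induction on $p$ that the nodes of $A_p$ have entered their channel outputs up to the end of the window $\Gamma-p$. We obtain a signed measure on $\cX_{B \cup \{i\}}$. If it is strictly positive, the letters of $x_{i,t}$ outside the probes are drawn from its conditional distribution given $x_B$. Otherwise they are uniform. Probe letters are always uniform.

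In its last round, node $k$ checks~\eqref{eq:accept} on visible values, for $t = b,b-1,\ldots,1$, and outputs $*$ at the first failure. For large $n$, the check can succeed for $t$ only if the visible value is nonzero at every checked coordinate where $W$ is nonzero. By (c), the nodes of $A^{b-t+1}(k)$ have then completed round $t$, so the next check can be performed. If all the checks succeed, the nodes of $A(k)$ have entered their messages, and node $k$ outputs those addressed to it.

Consider an orderly run satisfying (V1). By (b), the causal experiment uses exactly the conditional distributions of $P_t$ and the acceptance rule~\eqref{eq:accept}. So the weight of an orderly valid run is equal to its causal probability.

It remains to see that the causal experiment is orderly and valid with probability $1-o(1)$. For any of its runs, let $P'_t$ be the product of the $N$ conditional distributions used outside the probes in block $t$, and let $\cK$ be the set of nodes that do not output $*$. Then $\Lambda_\cK = \emptyset$, and the run has the same probability in the frozen experiment with these parameters. They take $n^{O(1)}$ values, so~\eqref{eq:good} holds with probability $1-o(1)$. When it holds, $P'_t = P_t$ by the previous paragraph, so (V2) holds as well.
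\end{enumerate}
Thus the orderly runs have total weight $1-o(1)$, and the others have total weight $o(1)$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{theo:main}]
The number of rounds $b+1$ does not depend on $n$. By Proposition~\ref{prop:mass} and Theorem~\ref{theo:completion}, there is a non-signaling box $Z \geq (1-o(1))G$. It becomes a code of length $nb$ when each node buffers its blocks and replaces $*$ by fixed estimates.

Represent each use of $W$ by an independent random function from $\cX$ to $\cY$. Once these functions and the messages are fixed, running the network block after block is a wiring. By Proposition~\ref{prop:mass}, the average total weight of its runs is $1-o(1)$. For fixed distributions $(P_t)_t$, the probe pairs are independent samples of $W(y|x)/|\cX|$. So~\eqref{eq:accept} holds for every node except with probability $e^{-\Omega(n^{1/3})}$. By a union bound over $(P_t)_t$, the runs in which some node does not accept have average total weight $o(1)$. In all the other runs of positive weight, every estimate is correct.

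The success probability of $Z$ therefore tends to $1$. Other lengths are handled by leaving fewer than $b$ channel uses idle. Hence $(1-2\gamma)R$ is achievable, and we let $\gamma \to 0$.
\end{proof}

\section{Evaluating the Capacity Region}
\label{sec:eval}
\subsection{When One Input Distribution Suffices}
Call node $i$ a \emph{relay} if $|\cX_i| > 1$ and $|\cY_i| > 1$.

\begin{corollary}
\label{cor:constant}
If every relay belongs to $A(k)$ for every destination $k$, then Theorem~\ref{theo:main} holds with constant maps $\Phi$.
\end{corollary}
\begin{proof}
The set $B := \{i : |\cX_i| > 1\}$ is closed for every channel. If some destination is intact for $V$, the outputs of the relays have the same joint conditional distribution under $V$ and $W$. So $V \sim_B W$ and $\Phi(V) = \Phi(W)$. If no destination is intact, \eqref{eq:main} is trivial. Hence $\Phi$ can be replaced by the constant $\Phi(W)$.
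\end{proof}

\begin{rk}
Broadcast and multiple-access channels have no relay, and we recover the regions of~\cite{YJbc,YJmac}. If $A(k) = [N]$ for every destination, only $V = W$ matters in~\eqref{eq:main}, and the bound of~\cite{KK14} is achieved.
\end{rk}

\subsection{When One Input Distribution Does Not Suffice}
One could hope that constant maps are always enough, at least if we keep only the test channels that leave every node intact, as Sato's bound does. This is false.

\begin{proposition}
\label{prop:example}
For every integer $d \geq 2$, there is a six-node network with independent noises and four messages with the following properties. The sum rate $\frac72\log d$ is in its unassisted capacity region. However, if a constant map satisfies~\eqref{eq:main} for all the channels $V$ with $\cK(V) = [N]$, then $\sum_\ell R_\ell \leq 3\log d+8$.
\end{proposition}
\begin{proof}
The nodes are two senders $a,a'$, two relays $r_1,r_2$ and two receivers $k_1,k_2$. The messages go from $a$, $a'$ and $r_1$ to $k_1$, and from $r_2$ to $k_2$. The senders transmit $(u,v) \in [d]^2$ and $(u',v') \in [d]^2$. Let $\xi_1,\xi_2$ be independent fair bits.
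\begin{itemize}
\item Relay $r_1$ receives $(v,v')$ if $\xi_1 = 1$, and an erasure otherwise. Relay $r_2$ receives $\xi_2$, together with $v$ if $\xi_2 = 1$ and $v'$ otherwise.
\item Relay $r_i$ transmits a guess $g_i$ and a symbol $w_i \in [d]$. The guess $g_1$ is either a value for the pair $(u,u')$ or a blank, which counts as wrong. The guess $g_2$ names one of $u,u'$ and gives a value for it.
\item Receiver $k_i$ obtains $w_i$ if $g_i$ is right, and an erasure otherwise. Receiver $k_1$ also obtains $(u,u')$.
\end{itemize}

Without assistance, the senders put their messages in $u,u'$ and announce their next symbols in $v,v'$. Relay $r_2$ then guesses right at every use after the first. Relay $r_1$ sends a blank after an erasure and guesses right otherwise, which gives it an erasure channel of capacity $\frac12\log d$. The sum rate is $\frac72\log d$.

Now fix an input distribution, and let $p_i$ be the probability that $g_i$ is right. The channels obtained by imposing $\xi_2 = \xi_1$ or $\xi_2 = 1-\xi_1$ leave every node intact, because each set $\{a,a',r_i,k_i\}$ is closed and keeps its marginal. In the first channel, $v$ is heard only when $\xi_1 = 1$. In the second, the same is true of $v'$. Applying~\eqref{eq:main} to these channels and to the cuts that contain all the nodes but one, we get:
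\[ R_a \leq 1+\tfrac12\log d+H(u|g_1,g_2) \ , \quad R_{a'} \leq 1+\tfrac12\log d+H(u'|g_1,g_2) \ , \quad R_{r_i} \leq 1+p_i\log d \ . \]
Given the guesses and the two bits that tell which of them are right, the number of undetermined symbols among $u,u'$ is at most the number of wrong guesses. Therefore:
\[ H(u|g_1,g_2)+H(u'|g_1,g_2) \leq 4+(2-p_1-p_2)\log d \ . \]
Adding these inequalities gives the claim.
\end{proof}

\subsection{Approximation Algorithm for Independent Noises}
Assume that $W(y|x) = \prod_i W_i(y_i|x)$, with no restriction on the topology or on the messages. Unions of $W$-closed sets are then $W$-closed.

For each $i$ and $x$, choose an orthonormal basis $(\psi^x_{i,j})_j$ of $L^2(W_i(\cdot|x))$ that depends on $x$ only through $W_i(\cdot|x)$. We take $\psi^x_{i,0} = 1$, extend the other functions by $0$ outside the support, and denote the products by $\psi^x_\beta$. A \emph{grid test} of step $\delta$ is a pair $(H,U)$, where $H$ is $W$-closed and $U$ is a channel on the nodes of $H$ that leaves all of them intact and has the form:
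\begin{equation}
\label{eq:grid}
U(y_H|x_H) = W_H(y_H|x_H)\Big(1+\sum_{\beta \neq 0,\ \supp\beta \subseteq H}c_\beta(x_H)\,\psi^x_\beta(y_H)\Big) \ , \qquad c_\beta(x_H) \in \delta\mathbb{Z} \ .
\end{equation}
The coefficients are expectations of the $\psi^x_\beta$ under $U$. They are thus bounded, and there are finitely many grid tests.

Let $\mathcal{R}_\delta$ be the set of vectors $R \geq 0$ for which there are distributions $P^{H,U}$ on $\cX_H$, one for each grid test, such that:
\begin{equation}
\label{eq:program}
\begin{aligned}
&P^{H,U}_B = P^{H',U'}_B && \text{whenever } B \subseteq H \cap H' \text{ and } U \sim_B U' \ ,\\
&R(\Lambda(\bS,H)) \leq \I_\bS(P^{H,U},U) && \text{for every chain $\bS$ of subsets of $H$} \ .
\end{aligned}
\end{equation}
Here $\I_\bS$ is computed on the nodes of $H$. Since it is concave in $P$, this is a finite convex program.

\begin{theorem}
\label{theo:algo}
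If the noises are independent, then $\CNS(W) \subseteq \mathcal{R}_\delta$. Moreover, for small enough $\delta$, every point of $\mathcal{R}_\delta$ is within $O(\delta\log(1/\delta))$ of $\CNS(W)$, with constants depending only on the network. If $W$ is rational, these constants can be computed, and the maximum over $\CNS(W)$ of any nonnegative rational combination of the rates can be computed to any given accuracy.
\end{theorem}

\begin{proof}
Extend a grid test $U$ to all the nodes, by ignoring the inputs outside $H$ and giving constant outputs there. If $R$ and $\Phi$ satisfy~\eqref{eq:main}, then $P^{H,U} := \Phi(U)_H$ satisfies~\eqref{eq:program}. As $\mathcal{R}_\delta$ is closed, the inclusion follows.

Conversely, take a solution of~\eqref{eq:program}. We build a response map by rounding each channel at random to a grid test. Fix a letter $0$ in each $\cX_i$. Let $\tau$ be a small multiple of $\delta$, smaller than every nonzero $|W[\alpha,\beta]|$, and let $\kappa$ be a large multiple of $\delta$. Given $V$, draw $\theta \in (0,\tau)$ and $\theta' \in (1/3,2/3)$ uniformly and independently, and set:
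\[ H := \{i : \|V-W\|_{A(i)} \leq \theta\} \ , \qquad V^H(y_H|x_H) := V(y_H|x_H,x_{H^c} = 0) \ , \]
\[ c_\beta(x_H) := \delta\left\lfloor \frac{1-\kappa}{\delta}\,\mathbb{E}_{V^H(\cdot|x_H)}[\psi^x_\beta]+\theta' \right\rfloor \ . \]
The set $H$ is $W$-closed, because $j \in A(i)$ implies $A(j) \subseteq A(i)$. Let $U$ be given by~\eqref{eq:grid}.

Let us check that $(H,U)$ is a grid test. The channel $V^H$ puts mass $O(\tau)$ outside the support of $W_H$, which is a product set for each input. Let $V^1$ be $V^H$ conditioned on that support. On the support we have $U/W_H = \kappa+(1-\kappa)V^1/W_H+O(\delta)$, where the implicit constant does not depend on $\kappa$. So $U \geq 0$ if $\kappa/\delta$ is large enough, and $U$ is within $O(\delta)$ of $V^H$. If $\beta \neq 0$ and $\supp\beta \subseteq A(i)$ for some $i \in H$, the expectation defining $c_\beta$ is $O(\tau)$. It is less than $\delta/3$ in modulus if $\tau/\delta$ is small enough, and then $c_\beta = 0$. So every node of $H$ is intact for $U$.

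Let $\Phi(V)$ be the distribution of $x$ obtained by drawing $(H,U)$ in this way, drawing $x_H$ from $P^{H,U}$, and setting $x_{H^c} = 0$. For each $V$ and almost all $(\theta,\theta')$, the pair $(H,U)$ is locally constant in $V$. So $\Phi$ is continuous by dominated convergence.

Suppose that $V \sim_B V'$, use the same $\theta,\theta'$ for both channels, and let $i \in B$. If $A(i) \subseteq B$, then $\|V-W\|_{A(i)} = \|V'-W\|_{A(i)}$. Otherwise $A(i) \cap B$ is not $W$-closed, by minimality of $A(i)$. There is then a nonzero $W[\alpha,\beta]$ with $\supp\beta \subseteq A(i) \cap B$ and $\supp\alpha \not\subseteq B$. This coordinate vanishes for $V$ and $V'$, so $i$ is in neither $H$ nor $H'$. Hence $B_0 := B \cap H = B \cap H'$, and this set is a union of sets $A(i)$. The coefficients with $\supp\beta \subseteq B_0$ depend only on $x_{B_0}$ and are the same for both channels, so $U \sim_{B_0} U'$. The inputs of $B \setminus B_0$ are $0$ in both cases. By~\eqref{eq:program}, $\Phi(V)_B = \Phi(V')_B$, so $\Phi$ is a response map.

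Finally, let $\bS$ be a chain, and let $\bS \cap H$ be the chain of the sets $S_q \cap H$. Since $\cK(V) \subseteq H$, we have $\Lambda(\bS,\cK(V)) \subseteq \Lambda(\bS \cap H,H)$. We use concavity, drop the outputs outside $H$ in the first form of~\eqref{eq:chain}, and use the continuity of entropy:
\begin{align*}
\I_\bS(\Phi(V),V) &\geq \mathbb{E}\big[\I_{\bS \cap H}(P^{H,U},V^H)\big] \geq \mathbb{E}\big[\I_{\bS \cap H}(P^{H,U},U)\big] - O(\delta\log(1/\delta))\\
&\geq R(\Lambda(\bS,\cK(V))) - O(\delta\log(1/\delta)) \ .
\end{align*}
Subtracting this error from every rate, and truncating at $0$, gives a vector satisfying~\eqref{eq:main}. It belongs to $\CNS(W)$ by Theorem~\ref{theo:main}.

The constants above are bounded explicitly in terms of the size of the network and of the smallest nonzero entries and coordinates of $W$. For rational $W$, the bases can be chosen algebraic, so the grid tests and the relations between them can be listed. The distributions in~\eqref{eq:program} range over a rational polytope, on which the constraints have an explicit modulus of continuity. The program can therefore be solved to any accuracy.
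\end{proof}

\begin{corollary}
\label{cor:det}
If $W$ is deterministic, then $\CNS(W)$ is the set of vectors $R \geq 0$ such that, for some distribution on $\cX$ and every chain $\bS$:
\[ R(\Lambda(\bS,[N])) \leq \sum_{q=1}^r H(Y_{\Omega_q}|X_{S_q},Y_{S_{q-1}}) \ . \]
\end{corollary}
\begin{proof}
The only grid tests are the pairs $(H,W_H)$. The first line of~\eqref{eq:program} says that their distributions are the marginals of a single one, and the constraints for $H = [N]$ then imply the others. So $\mathcal{R}_\delta$ is the stated region for every $\delta$.
\end{proof}

\begin{rk}
This is the generalized cut-set bound of~\cite{SA14,KK14}. For a two-receiver broadcast channel with private messages, it reads $R_1 \leq H(Y_1)$, $R_2 \leq H(Y_2)$ and $R_1+R_2 \leq H(Y_1,Y_2)$. That is the unassisted region~\cite{Marton77,Pinsker78}, in agreement with~\cite{FF}.
\end{rk}

\subsection{Limitations of the Characterization}
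Theorem~\ref{theo:main} involves one channel use, but a response map is an infinite-dimensional object. We have reduced it to finitely many parameters only under the hypothesis of Corollary~\ref{cor:constant} or, approximately, of Theorem~\ref{theo:algo}. The program~\eqref{eq:program} can be very large, and we make no claim of polynomial running time. The achievability proof uses one box shared by all the nodes, and gives no useful bound at moderate lengths.

\section{Conclusion}
We have determined the non-signaling assisted capacity region of every discrete memoryless network with finite alphabets and independent messages. Nested cuts and the same-marginals argument account for all the constraints, provided that the input distribution is allowed to react to the test channel in a non-signaling way. The region is computable when the noises are independent, and explicit when the network is deterministic.

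Two questions remain. The first is whether the region is computable for arbitrary correlated noises, which would follow from a computable modulus of continuity for nearly optimal response maps. The second continues the program of~\cite{FF}: which networks, besides deterministic broadcast channels, reach this region without any assistance?

\end{document}
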